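# Optimal Control in Coefficients for Nonlinear Monotone Problems: Sharp Moduli of Continuity for Sources of Variable Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the solution of the Dirichlet problem for $-\operatorname{div}(\mathcal U[(\nabla y)^{p-2}]\nabla y)+|y|^{p-2}y=f$, with $p>2$ and in dimension $N\ge2$, can move when the matrix $\mathcal U$ changes by $t$ in $L^\infty$. For bounded sources of arbitrary sign, the worst-case displacement in $L^r$, $1\le r<\infty$, has exact order $t^{2/(p-1)}$ if $p>3$, and $t\sqrt{\log(1/t)}$ if $2<p\le3$. For sources in $W^{-1,q}$ and $r\le p$ the exact order is $t^{2/p}$. Both power laws are attained by smooth solenoidal controls with bounded slopes. As a consequence, for every $p>2$ there are bounded data for which the reduced tracking cost is not Lipschitz continuous.

**Keywords.** Control in coefficients, solenoidal controls, orthotropic $p$-Laplacian, control-to-state map

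**Mathematics Subject Classification (2020).** 35J70, 35B30, 49K40, 49J20.

## 1. Introduction

This article is concerned with the sensitivity of the state to the control in the problem

$$-\operatorname{div}\big(\mathcal U[(\nabla y)^{p-2}]\nabla y\big)+|y|^{p-2}y=f\ \text{ in }\Omega,\qquad y\in W_0^{1,p}(\Omega). \tag{1}$$

Here $\Omega\subset\mathbb R^N$ is bounded and open, $N\ge2$, $p>2$, and $[(\nabla y)^{p-2}]=\operatorname{diag}\{|\partial_1y|^{p-2},\dots,|\partial_Ny|^{p-2}\}$. The control $\mathcal U$ is a bounded symmetric matrix for which the operator is monotone and coercive. Writing $y(\mathcal U,f)$ for the solution, one wants to minimize

$$I(\mathcal U)=\int_\Omega|y(\mathcal U,f)-y_d|^p\,dx. \tag{2}$$

Kogut, Kupenko and Leugering [7] study this problem for solenoidal controls, whose columns have divergences in given compact sets. They derive optimality conditions under hypotheses on the states and quasi-adjoint states, and continue the analysis in variable spaces in [8]. Their approach is motivated by the remark, made without proof in [7, Section 4], that $\mathcal U\mapsto y(\mathcal U,f)$ need not be Fréchet differentiable on solenoidal controls. We ask for the exact modulus of continuity of this map, and whether the solenoidal constraint improves it.

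In optimal control the degeneracy of such equations is usually handled by regularization; see Casas and Fernández [2] and Casas, Kogut and Leugering [3]. The closest quantitative results that we know come from inverse problems. For the weighted $p$-Laplacian, Guo, Kar and Salo [4, Lemma 3.2] and Hannukainen, Hyvönen and Mustonen [5, Lemma 2.2] prove Hölder dependence on the coefficient in $W^{1,p}$, with exponent $1/(p-1)$. A standard refinement of the energy argument, recalled in Section 3, gives $2/p$. Differentiability is proved in [5] for Hölder coefficients, provided that the equation is regularized or the solution has no critical points. Kurkinen and Liu [9] obtain stability rates for viscosity solutions of parabolic equations, for instance under changes of the exponent. We are not aware of sharp rates for (1) with a source of variable sign.

Let $\|\mathcal U-\mathcal V\|_{L^\infty}\le t$ and $q=p/(p-1)$. We prove that the largest possible value of $\|y(\mathcal U,f)-y(\mathcal V,f)\|_{L^p}$ has the following order as $t\to0$.

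| $f$ in the unit ball of | range of $p$ | exact order |
|---|---|---|
| $L^\infty(\Omega)$ | $p>3$ | $t^{2/(p-1)}$ |
| $L^\infty(\Omega)$ | $2<p\le3$ | $t\sqrt{\log(1/t)}$ |
| $W^{-1,q}(\Omega)$ | $p>2$ | $t^{2/p}$ |

All lower bounds hold already in $L^1$. If the distance is measured in $L^{p-1}$, the first line extends to sources in $L^s$ with $s>(p-2)/(p-3)$. In the first and third lines the extremal controls have divergence-free columns and uniformly bounded gradients. In the second line our extremal controls are not divergence-free, and for divergence-free controls we prove only the upper bound.

In Section 4 we prove the upper estimates by comparing one state with a concave function of the other. Producing strict supersolutions in this way is a familiar device (see, for instance, [6]), and we combine it with a truncation estimate of the type in [1]. When $f$ changes sign, the resulting error has to be absorbed by the term $|y|^{p-2}y$. This limits the concavity available near $y=0$ and produces the threshold $p=3$.

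Section 5 contains two extremal constructions, both based on laminates and correctors as in homogenization theory [10]. The first also exploits the fact that, for $p\ne2$, an oscillation of mean zero can generate a nonzero mean. An effect of this kind underlies Wolff's construction [11]. The main theorem and its consequence for (2) are given in Section 6.

## 2. Notation and preliminaries

We fix $N\ge2$, $p>2$, a nonempty bounded open set $\Omega\subset\mathbb R^N$, and constants $0<\alpha<1<\beta$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $|\xi|_p^p=\sum_i|\xi_i|^p$, and $\Phi(a)=|a|^{p-2}a$. Positive constants $c,C$ may change from line to line and never depend on $t$. We use the elementary inequalities

$$c(|a|+|b|)^{p-2}b^2\le\big(\Phi(a+b)-\Phi(a)\big)b\le C(|a|+|b|)^{p-2}b^2,\qquad a,b\in\mathbb R. \tag{3}$$

**The class of coefficients.** As in [7], $M=M_p^{\alpha,\beta}(\Omega)$ is the set of measurable symmetric matrices $\mathcal U=[a_{ij}]$ such that, for a.e. $x$ and all $\xi,\eta\in\mathbb R^N$,

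$$|a_{ij}|\le\beta,\qquad \mathcal U\big([\xi^{p-2}]\xi-[\eta^{p-2}]\eta\big)\cdot(\xi-\eta)\ge0,\qquad \mathcal U[\xi^{p-2}]\xi\cdot\xi\ge\alpha|\xi|_p^p .$$

**Lemma 2.1.** *The set $M$ consists exactly of the matrices $\operatorname{diag}\{a_1,\dots,a_N\}$ with measurable entries satisfying $\alpha\le a_i\le\beta$ a.e.*

*Proof.* Let $i\ne j$ and $\tau\in\mathbb R$. In the monotonicity condition take $\eta=e_j$ and $\xi=e_j+\varepsilon(e_j+\tau e_i)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. Since $p>2$, we obtain $a_{jj}+\tau a_{ij}\ge0$ for every $\tau$. Hence $a_{ij}=0$. The remaining assertions are immediate. □

**The operator and its energy.** For $\mathcal U=\operatorname{diag}\{a_i\}\in M$ and $0<\kappa\le1$, put

$$A(\mathcal U,w)=-\sum_i\partial_i\big(a_i\Phi(\partial_iw)\big)+\kappa\Phi(w),$$

$$D_w(\varphi)=\int_\Omega\Big[\kappa(|w|+|\varphi|)^{p-2}\varphi^2+\sum_i(|\partial_iw|+|\partial_i\varphi|)^{p-2}|\partial_i\varphi|^2\Big]dx .$$

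We take $\kappa=1$ except in Section 5, where other values arise from a dilation. For $f\in W^{-1,q}(\Omega)$, the solution $y(\mathcal U,f)$ of $A(\mathcal U,y)=f$ is the unique minimizer in $W_0^{1,p}(\Omega)$ of

$$\mathcal E(w)=\frac1p\int_\Omega\Big(\sum_ia_i|\partial_iw|^p+\kappa|w|^p\Big)dx-\langle f,w\rangle .$$

Integrating (3) along a segment gives

$$cD_w(\varphi)\le\mathcal E(w+\varphi)-\mathcal E(w)+\langle f-A(\mathcal U,w),\varphi\rangle\le CD_w(\varphi). \tag{4}$$

By homogeneity,

$$y(\mathcal U,a^{p-1}f)=a\,y(\mathcal U,f),\qquad a>0. \tag{5}$$

## 3. Setting of the problem

We use the most restrictive solenoidal constraint,

$$U_{sol}=\{\operatorname{diag}\{a_i\}\in M:\ \partial_ia_i=0\text{ in }\mathcal D'(\Omega),\ i=1,\dots,N\}.$$

This is the admissible set of [7, Definition 3.1] with $\xi_1=0$, $\xi_2=\beta$ and $Q_i=\{0\}$.

**Definition 3.1.** Let $\mathfrak U\subset M$, let $X\subset W^{-1,q}(\Omega)$ be a normed space, and let $r\ge1$. The *modulus of continuity of the control-to-state map* is

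$$\omega(t;\mathfrak U,X,r)=\sup\big\{\|y(\mathcal U,f)-y(\mathcal V,f)\|_r:\ \mathcal U,\mathcal V\in\mathfrak U,\ \|\mathcal U-\mathcal V\|_\infty\le t,\ \|f\|_X\le1\big\}.$$

In this section and the next, $\mathcal U=\operatorname{diag}\{a_i\}$ and $\mathcal V=\operatorname{diag}\{b_i\}$ belong to $M$, $|a_i-b_i|\le t$, and

$$u=y(\mathcal U,f),\qquad z=y(\mathcal V,f).$$

The following energy estimate is standard.

**Proposition 3.2.** *If $\|f\|_{W^{-1,q}}\le1$, then $\|z-u\|_{W^{1,p}}\le Ct^{2/p}$.*

*Proof.* Testing the equation for $u$ with $u$ gives $\int|\nabla u|_p^p\,dx\le C$. Testing the difference of the two equations with $e=z-u$ and using (3), we get

$$cD_u(e)\le t\int_\Omega\sum_i|\partial_iu|^{p-1}|\partial_ie|\,dx\le Ct\,D_u(e)^{1/2}.$$

Thus $\|e\|_{W^{1,p}}^p\le CD_u(e)\le Ct^2$. □

## 4. An auxiliary inequality and upper estimates

**Lemma 4.1.** *Let $f\in L^q(\Omega)$. Let $\phi\in C^1(\mathbb R)$ be concave and piecewise $C^2$, with $\phi''$ bounded, $\frac12\le\phi'\le\frac32$ and $d:=\phi(0)>0$. Let $h:[0,\infty)\to[0,\infty)$ be bounded, Lipschitz, piecewise $C^1$ and nondecreasing, with $h(0)=0$. Then $v=(z-\phi(u))_+$ satisfies*

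$$\begin{aligned}c_0\int_\Omega\Big[v^{p-1}+d(|u|+d)^{p-2}&+|\phi''(u)|\,|\nabla u|_p^p\Big]h(v)\,dx\\ &\le\int_\Omega\Big[t^2|\nabla u|_p^p\,h'(v)+|f|\,|1-\phi'(u)|\,h(v)\Big]dx,\end{aligned} \tag{6}$$

*where $c_0\in(0,1]$ depends only on $p$ and $\alpha$.*

*Proof.* Since $d>0$, we have $v\in W_0^{1,p}(\Omega)$. Put $w=\phi(u)$. Test the equation for $z$ with $h(v)$, test the equation for $u$ with $\phi'(u)^{p-1}h(v)$, and subtract. Since $\Phi(\partial_iw)=\phi'(u)^{p-1}\Phi(\partial_iu)$, this gives

$$\begin{aligned}&\int_\Omega h'(v)\sum_i\big[b_i\Phi(\partial_iz)-a_i\Phi(\partial_iw)\big]\partial_iv\,dx\\&\quad+(p-1)\int_\Omega\phi'(u)^{p-2}|\phi''(u)|\sum_ia_i|\partial_iu|^p\,h(v)\,dx\\&\quad+\int_\Omega\big[\Phi(z)-\Phi(u\phi'(u))\big]h(v)\,dx=\int_\Omega f\big(1-\phi'(u)^{p-1}\big)h(v)\,dx .\end{aligned}$$

Only the set $\{v>0\}$ contributes, and there $z=w+v$. On this set, (3) and Young's inequality give

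$$\big[b_i\Phi(\partial_iz)-a_i\Phi(\partial_iw)\big]\partial_iv\ge c|\partial_iw|^{p-2}|\partial_iv|^2-t|\partial_iw|^{p-1}|\partial_iv|\ge-Ct^2|\partial_iu|^p,$$

and also $\Phi(z)-\Phi(w)\ge cv^{p-1}$. Concavity gives $w\ge u\phi'(u)+d$, so that

$$\Phi(w)-\Phi(u\phi'(u))\ge cd(|u|+d)^{p-2}.$$

Finally, $|1-\phi'(u)^{p-1}|\le C|1-\phi'(u)|$. Together these estimates prove (6). □

**Proposition 4.2.**

(a) *Let $p>3$, $\frac{p-2}{p-3}<s\le\infty$ and $\|f\|_s\le1$. Then $\|z-u\|_r\le Ct^{2/(p-1)}$ for $1\le r\le p-1$. If $s=\infty$, this holds for all $1\le r<\infty$.*

(b) *Let $2<p\le3$ and $\|f\|_\infty\le1$. Then $\|z-u\|_r\le Ct\sqrt{\log(1/t)}$ for $1\le r<\infty$.*

*In both cases $0<t\le t_0$, and $C,t_0$ depend only on $p,r,s,\alpha$ and $|\Omega|$.*

*Proof.* In all cases $s>q$, where $s=\infty$ in (b). We have

$$\|\Phi(u)\|_s\le1,\qquad\|\Phi(z)\|_s\le1. \tag{7}$$

For $s=\infty$ this follows by testing with $(|u|-1)_+\operatorname{sign}u$. For $s<\infty$ one tests with truncations of $|u|^{(p-1)(s-1)}\operatorname{sign}u$. The same applies to $z$.

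We use Lemma 4.1 with $\phi'(0)=1$ and $d=\varepsilon/c_0$, for a small $\varepsilon$ chosen below. Concavity gives $z-u\le v+d$. Since $u$ and $z$ can be interchanged, it suffices to prove $\|v\|_r\le C\varepsilon$. If $s=\infty$, then $v$ is bounded, so powers of $v$ are admissible choices of $h(v)$.

(a) Put

$$\varepsilon=t^{2/(p-1)},\qquad\gamma=(p-2)\Big(1-\frac1s\Big)\in(1,p-2],\qquad W=1+\frac{|u|}\varepsilon .$$

Let $\phi''(\tau)=-\varepsilon^{p-2}(1+|\tau|/\varepsilon)^{\gamma-1}$ for $|\tau|<L$ and $\phi''(\tau)=0$ for $|\tau|>L$, where $L$ is determined by $\phi'(L)=\frac12$. Then

$$|1-\phi'(\tau)|\le\varepsilon^{p-1}(1+|\tau|/\varepsilon)^\gamma\quad\text{for all }\tau .$$

Taking $\tau=L$ and noting that $(p-1-\gamma)/\gamma>1/(s-1)$, we find that $L>\varepsilon^{-1/(s-1)}\ge1$ for small $\varepsilon$.

Fix $m\ge\max\{2,r\}$ with $(\gamma-1)(m-1)\ge2$. Let $h(v)=(v/\varepsilon)^m$ if $s=\infty$, and $h(v)=\min\{v/\varepsilon,1\}^m$ otherwise.

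We first estimate the source term in (6). By Young's inequality,

$$|f|\,|1-\phi'(u)|\le\varepsilon^{p-1}W^{p-2}+\varepsilon^{p-1}|f|^s,$$

where the last term is omitted if $s=\infty$. The first term is at most $c_0d(|u|+d)^{p-2}$ and is absorbed on the left of (6). The last term, when present, contributes at most $\varepsilon^{p-1}$, because then $h\le1$.

Next we estimate the gradient terms. On $\{|u|<L\}$,

$$t^2h'(v)-c_0|\phi''(u)|h(v)\le\varepsilon^{p-2}\sup_{\tau\ge0}\big(m\tau^{m-1}-c_0W^{\gamma-1}\tau^m\big)\le C\varepsilon^{p-2}W^{-2}.$$

The function $u/W$ is bounded by $\varepsilon$ and has gradient $W^{-2}\nabla u$. Testing the equation for $u$ with it gives

$$\int_\Omega W^{-2}|\nabla u|_p^p\,dx\le C\varepsilon .$$

The set $\{|u|\ge L\}$ is null if $s=\infty$. If $s<\infty$, then $t^2h'\le m\varepsilon^{p-2}$. Testing with $(|u|-L)_+\operatorname{sign}u$ and using (7), Hölder's inequality and $(p-3)(s-1)>1$, we get

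$$\alpha\int_{\{|u|\ge L\}}|\nabla u|_p^p\,dx\le L^{1-(p-1)(s-1)}\int_\Omega|f|\,|\Phi(u)|^{s-1}dx\le L^{-2(s-1)}\le\varepsilon^2 .$$

Hence (6) yields $\int v^{p-1}h(v)\,dx\le C\varepsilon^{p-1}$. It follows that $\|v\|_{p-1}\le C\varepsilon$ if $s<\infty$, and $\|v\|_{m+p-1}\le C\varepsilon$ if $s=\infty$.

(b) Put $m=\log(1/t)$, $\varepsilon=t\sqrt m$ and $h(v)=v^m$. For small $t$ we have $m\ge\max\{2,r\}$ and $t\le\varepsilon<\frac12$. Let $\phi''(\tau)=-\varepsilon$ for $|\tau|<1/(2\varepsilon)$ and $\phi''=0$ elsewhere.

Since $|u|\le1$ and $p\le3$, we have $|1-\phi'(u)|=\varepsilon|u|\le\varepsilon|u|^{p-2}$. The source term is therefore absorbed again, and

$$c_0\int_\Omega v^{m+p-1}dx\le\int_\Omega|\nabla u|_p^p\big(\varepsilon^2v^{m-1}-c_0\varepsilon v^m\big)dx\le C\varepsilon^2(\varepsilon/c_0)^{m-1}.$$

The constants do not depend on $m$. Taking roots and using $t^{-1/m}=\exp(1)$, we obtain

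$$\|v\|_{m+p-1}\le C\varepsilon^{(m+1)/(m+p-1)}\le C\varepsilon\,t^{-1/m}\le C\varepsilon.\qquad\square$$

## 5. Two extremal constructions

Let $Q=(-7,7)^N$ and suppose that $x^0+L\overline Q\subset\Omega$, with $L\le1$. The substitution $x\mapsto x^0+Lx$ multiplies the zero-order term and the source by $\kappa=L^p$. In this section we therefore assume that $\overline Q\subset\Omega$, and we may take $\kappa$ to be a small fixed number.

Each construction produces a function $u_{\rm int}\in C_c^1(Q)$ and a control $\mathcal V$. So that several copies can be combined later, we allow an arbitrary background $u_{\rm ext}\in W_0^{1,p}(\Omega)$ that vanishes for $|x_1|<7$. We put

$$u=u_{\rm ext}+u_{\rm int},\qquad f=A(\mathrm{Id},u),\qquad z=y(\mathcal V,f),$$

so that $u=y(\mathrm{Id},f)$. Neither $u_{\rm int}$, nor $\mathcal V$, nor any constant or smallness condition will depend on $u_{\rm ext}$.

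**Proposition 5.1.** *Let $p>2$ and $0<\kappa\le1$. There is $g\in L^\infty(\Omega)$ such that, for all small $t$, one can find $u_{\rm int}$ and a smooth $\mathcal V\in U_{sol}$ with*

$$\|\mathcal V-\mathrm{Id}\|_\infty\le Ct,\qquad\|\nabla\mathcal V\|_\infty\le C,\qquad\int_\Omega g\,(z-u)\,dx\ge c,$$

$$\|A(\mathrm{Id},u_{\rm int})\|_\infty\le Ct^{-2},\qquad\|A(\mathrm{Id},u_{\rm int})\|_{W^{-1,q}}\le Ct^{-2(p-1)/p}.$$

*Proof.* *Step 1: periodic profiles.* Define a $1$-periodic $C^1$ function $U$ by $U(0)=0$ and

$$\Phi(U'(\eta))=\sin4\pi\eta\ \text{ on }[0,\tfrac12],\qquad\Phi(U'(\eta))=-\sin4\pi\eta\ \text{ on }[\tfrac12,1].$$

Then $U(\eta+\frac12)=-U(\eta)$, $U'(0)=0$, $\Phi(U')$ is Lipschitz, and

$$\int_0^1|U'|^{2-p}\,d\eta=\int_0^1|\sin4\pi\eta|^{-\frac{p-2}{p-1}}\,d\eta<\infty. \tag{8}$$

Choose smooth $1$-periodic functions $\chi$ and $k$ such that $k'\not\equiv0$ and $k'$ is supported in $\{\chi'>0\}$. Put

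$$\Gamma(\xi)=\int_0^1\Phi\big(\chi'(\xi)+k'(\xi)U(\eta)\big)\,d\eta .$$

For $a>0$, the function $b\mapsto\Phi(a+b)+\Phi(a-b)$ is strictly increasing on $[0,\infty)$, because $p>2$. The symmetry of $U$ therefore gives $\Gamma\ge\Phi(\chi')$, with strict inequality where $k'\ne0$. Hence $\int_0^1\Phi^{-1}(\Gamma)\,d\xi>0$, and there is $m>0$ with $\int_0^1\Phi^{-1}(\Gamma-m)\,d\xi=0$.

Let $\bar\chi$ be a periodic $C^1$ function with $\Phi(\bar\chi')=\Gamma-m$. Then

$$\Phi\big(\chi'(\xi)+k'(\xi)U(\eta)\big)-\Phi(\bar\chi'(\xi))=m+\partial_\eta\Psi(\xi,\eta), \tag{9}$$

where $\Psi$ is $C^1$, is $1$-periodic in both variables, and satisfies $\Psi(\xi,0)=0$.

*Step 2: the data and an approximate state.* Let $\ell=1/\lceil Kt^{-2/p}\rceil$, where $K\ge1$ will be fixed at the end. Until then, constants are independent of $K$. Put $U_\ell(x_2)=U(x_2/\ell)$ on $[0,1]$ and $U_\ell=0$ elsewhere. Let $\rho(x_2)$ be a smooth cut-off that equals $1$ on $[0,1]$, is supported in $(-t,1+t)$, and satisfies $|\rho^{(j)}|\le Ct^{-j}$ for $j\le2$.

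Write $\hat x=(x_1,x_3,\dots,x_N)$. Fix nonnegative functions $\zeta(\hat x),\zeta_0(\hat x)$ in $C_c^\infty((-1,1)^{N-1})$, with $\zeta\not\equiv0$ and $\zeta_0=1$ near $\operatorname{supp}\zeta$. With $k,\chi,\bar\chi$ evaluated at $x_1/t$, define

$$u_{\rm int}=\zeta_0(1+t\zeta k)U_\ell+t\zeta\chi\rho,\qquad\bar z=u_{\rm ext}+\zeta_0U_\ell+t\zeta\bar\chi\rho,$$

$$\mathcal V=\operatorname{diag}\{1,(1+t\zeta k)^{p-1},1,\dots,1\}.$$

The second entry does not depend on $x_2$. Thus $\mathcal V\in U_{sol}$ for small $t$, and $\mathcal V$ satisfies the stated bounds.

For $i\ne2$ we have $|\partial_iu_{\rm int}|\le C$ and $|\partial_i^2u_{\rm int}|\le C/t$. The same bounds hold for $i=2$ when $x_2\notin[0,1]$. The flux $\Phi(\partial_2u_{\rm int})$ is continuous, and for $x_2\in[0,1]$ it equals

$$\big(\zeta_0(1+t\zeta k)\big)^{p-1}\ell^{1-p}\,\Phi(U'(x_2/\ell)).$$

Consequently

$$\|A(\mathrm{Id},u_{\rm int})\|_\infty\le C\ell^{-p},\qquad\|A(\mathrm{Id},u_{\rm int})\|_{W^{-1,q}}\le C\ell^{1-p}.$$

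These are the required bounds once $K$ is fixed.

*Step 3: the residual.* Let $\mathcal R=A(\mathrm{Id},u)-A(\mathcal V,\bar z)$. Only points with $\hat x\in\operatorname{supp}\zeta$ and $-t<x_2<1+t$ contribute to $\mathcal R$. In the two layers where $x_2\notin[0,1]$ all fluxes are bounded, and these layers have measure $O(t)$.

On the remaining set $\Pi=\{\hat x\in\operatorname{supp}\zeta,\ 0<x_2<1\}$, the fluxes in the direction $x_2$ cancel exactly. There $u-\bar z$ and $\partial_i(u-\bar z)$, $i\ge3$, are $O(t)$, while

$$\partial_1u=\zeta(\chi'+k'U_\ell)+O(t),\qquad\partial_1\bar z=\zeta\bar\chi'+O(t).$$

Define

$$g=-m\,\mathbf 1_\Pi\,\partial_1(\zeta^{p-1}),\qquad F=\ell\,\mathbf 1_\Pi\,\zeta^{p-1}\Psi(x_1/t,x_2/\ell).$$

Then $g\not\equiv0$ is independent of $t$ and $K$. Since $1/\ell$ is an integer, $F$ is Lipschitz with compact support. By (9),

$$\langle\mathcal R,\varphi\rangle=\int_\Omega g\varphi\,dx+\int_\Omega\partial_2F\,\partial_1\varphi\,dx+O(t^{1/q})\|\varphi\|_{W^{1,p}} .$$

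Integration by parts gives $\int\partial_2F\,\partial_1\varphi\,dx=\int\partial_1F\,\partial_2\varphi\,dx$, and $|\partial_1F|\le C\ell/t$. On $\Pi$ we have $\partial_2\bar z=\ell^{-1}U'(x_2/\ell)$. By (8) and the Cauchy–Schwarz inequality,

$$\int_\Pi|\partial_2\varphi|\,dx\le C\ell^{(p-2)/2}D_{\bar z}(\varphi)^{1/2}.$$

Since $\ell^{p/2}/t\le K^{-p/2}$, we conclude that, for all $\varphi\in W_0^{1,p}(\Omega)$,

$$\Big|\langle\mathcal R,\varphi\rangle-\int_\Omega g\varphi\,dx\Big|\le CK^{-p/2}D_{\bar z}(\varphi)^{1/2}+Ct^{1/q}D_{\bar z}(\varphi)^{1/p}. \tag{10}$$

*Step 4: the displacement.* Fix $V\in C_c^\infty(Q)$ such that $\int gV\,dx=1$ and $\partial_2V=0$ for $0\le x_2\le1$. This is possible because $g$ is independent of $x_2$ in that slab. On $Q$, the function $\bar z$ and its first derivatives are uniformly bounded, except for $\partial_2\bar z$ in the slab. Hence $D_{\bar z}(\varepsilon V)\le C\varepsilon^2$ for $0<\varepsilon\le1$.

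Let $e=z-\bar z$. The energy associated with $(\mathcal V,f)$ satisfies $\mathcal E(\bar z+e)\le\mathcal E(\bar z+\varepsilon V)$. By (4),

$$\langle\mathcal R,e\rangle-cD_{\bar z}(e)\ge\langle\mathcal R,\varepsilon V\rangle-C\varepsilon^2 .$$

Apply (10) on both sides, and use Young's inequality to absorb the powers of $D_{\bar z}(e)$. This gives

$$\int_\Omega ge\,dx\ge\varepsilon-C\varepsilon^2-C\big(K^{-p/2}+t^{1/q}\big).$$

Fix first $\varepsilon$ small and then $K$ large. The right-hand side is then at least $\varepsilon/2$ for all small $t$. Since $\|\bar z-u\|_\infty\le Ct$, the proof is complete. □

For $p\le3$ a different mechanism is needed. We accumulate small displacements over about $\log(1/t)$ scales, which moves the state on a thin strip. This strip then moves the state on a set of fixed measure, where $u$ is very small.

**Proposition 5.2.** *Let $2<p\le3$ and $0<\kappa\le\kappa_0(p,N)$. For all small $t$, one can find $u_{\rm int}$ and $\mathcal V\in M$ with*

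$$\|\mathcal V-\mathrm{Id}\|_\infty\le Ct,\qquad\|A(\mathrm{Id},u_{\rm int})\|_\infty\le C,\qquad\|z-u\|_1\ge ct\sqrt{\log(1/t)}.$$

*Proof.* In this proof $c$ and $C$ are independent of $\kappa$ and $\Omega$. Constants denoted by $C'$, and the smallness of $t$, may depend on both. Put

$$\delta=t^{\frac{p-2}{5p}},\qquad\lambda=\Big(\frac12\log\frac1\delta\Big)^{1/2},\qquad\mu=\delta^{3p-5},$$

$$R=\sqrt{x_1^2+\delta^2},\qquad\sigma=\operatorname{arsinh}(x_1/\delta),\qquad\theta=\sigma+\lambda x_2 .$$

Then $\lambda$ is a constant multiple of $\sqrt{\log(1/t)}$, and $\partial_1\sigma=1/R$, $\partial_1R=\tanh\sigma$. We fix the following profiles.

- $S\in C_c^\infty(-1,1)$ satisfies $0\le S\le1$ and $S=1$ on $[-\frac12,\frac12]$.
- $\zeta,\tilde\zeta\in C_c^\infty(2,5)$ take values in $[0,1]$, $\sqrt\zeta$ is smooth, $\zeta=1$ on $[3,4]$, and $\tilde\zeta=1$ on $\operatorname{supp}\zeta$.
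- $Y\in C^{1,1}(\mathbb R)$ is nonnegative, is supported in $(-2,4)$, and equals $1+(x_2)_+^2$ on $[-1,3]$.
- $Z\in C^{1,1}(\mathbb R)$ is nonnegative, equals $(x_2+1)_+^2$ for $x_2\le1$, and vanishes for $x_2\ge2$.

The functions $\zeta,\tilde\zeta,Y,Z$ are always evaluated at $x_2$.

*Step 1: the reference state.* Define $u_1$ and $u_2$, functions of $(x_1,x_2)$, by

$$u_1(0,x_2)=0,\qquad\partial_1u_1=S\Big(\frac{x_1}{2\delta^{1/4}}\Big)\big[\lambda^2R^2\zeta\,(2+\cos\theta)\big]^{\frac1{p-2}},$$

$$u_2=\delta^3\Big[\big(1-x_1^2/\delta^2\big)_+^2\,Z+\delta^{\frac1{p-2}}(1-R)_+^2\,S(4x_2+2)\Big].$$

Both tend to zero in $C^{1,1}$ as $t\to0$. For $u_1$ this holds because $2/(p-2)\ge2$ and $R\le3\delta^{1/4}$ on the support of $\partial_1u_1$. Let

$$u_{\rm int}=\zeta_0\big((x_2)_+^2+u_1+u_2\big),$$

where $\zeta_0\in C_c^\infty(Q)$ is a fixed function equal to $1$ on $[-6,6]^N$. Then $u_{\rm int}$ is bounded in $C^{1,1}$, so $\|A(\mathrm{Id},u_{\rm int})\|_\infty\le C$. Put

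$$w_0=|u|^{p-2},\qquad w_i=|\partial_iu|^{p-2},\qquad\mathcal Lv=-\sum_{i=1}^N\partial_i(w_i\partial_iv)+\kappa w_0v,$$

$$\Sigma=(-1,1)\times(-1,0)\times(-1,1)^{N-2},\qquad B=(-\tfrac12,\tfrac12)\times(-\tfrac58,-\tfrac38)\times(-\tfrac12,\tfrac12)^{N-2}.$$

*Step 2: a linear differential inequality.* We construct a Lipschitz function $v$, a function $b$, and a constant $C_*>0$ independent of $t$, with the following properties. The functions $v+C_*$ and $b$ are supported in $(-6,6)^N$,

$$|b|\le C,\qquad\|v\|_{W^{1,\infty}}\le\delta^{-2},\qquad v=\lambda-C_*\ \text{ on }B, \tag{11}$$

and, in the sense of distributions,

$$\mathcal Lv-\partial_2\big(b\,\Phi(\partial_2u)\big)\le\kappa\lambda w_0\mathbf 1_\Sigma . \tag{12}$$

We first work in the variables $(x_1,x_2)\in(-6,6)^2$. Let

$$v_0=\lambda\max\big\{S(\sigma/\lambda^2)\,Y,\ S(x_1/2)\,S(2x_2+1)\big\}.$$

In $\{x_2<0\}$ we have $v_0=\lambda$ on the support of $u$, so both fluxes $w_i\partial_iv_0$ vanish there. In $\{x_2>0\}$ we have $v_0=\lambda S(\sigma/\lambda^2)Y$, which vanishes unless $|x_1|\le\delta e^{\lambda^2}=\sqrt\delta$. The flux $w_2\partial_2v_0$ has no jump at $x_2=0$.

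For $0<x_2<6$ and small $t$,

$$\partial_2u\ge x_2,\qquad\partial_2^2u\ge1,\qquad0\le u\le C\partial_2u .$$

This is read off from the formulas when $x_2\le1$, and follows from the smallness of $u_1+u_2$ when $x_2\ge1$. Thus, for small $\kappa$,

$$\partial_2(w_2Y')\ge2w_2\ge\kappa w_0Y\quad\text{for }0<x_2<3.$$

For $3\le x_2\le4$, both $\partial_2(w_2Y')$ and $w_0Y$ are bounded. Hence there is a constant $C_1>0$ such that

$$-\partial_2(w_2\partial_2v_0)+\kappa w_0v_0\le\kappa\lambda w_0\mathbf 1_{\{x_2<0\}}+C_1\lambda\,\mathbf 1_{\{|x_1|\le\sqrt\delta,\ 3\le x_2\le4\}}. \tag{13}$$

We compensate the last term by a flux in the direction $x_1$. Put

$$J(x_1)=S(x_1/\delta^{1/4})\int_0^{x_1}S\Big(\frac{\tau}{2\sqrt\delta}\Big)d\tau,$$

$$T=2C_1\frac JR-4S'(\sigma/\lambda^2)\,Y,\qquad v_1=\lambda^{-1}\tilde\zeta\,T\sin\theta .$$

We have $J'=1$ for $|x_1|\le\sqrt\delta$, $J'\ge-C\delta^{1/4}$ everywhere, and $|J^{(j)}|\le C_jR^{1-j}$ for $j\ge0$. Since $\partial_\sigma=R\partial_1$, the function $T$ and each of its $\sigma$-derivatives are bounded and Lipschitz in $x_2$, uniformly in $t$. Also, $T=0$ for $|x_1|\ge\delta^{1/4}$.

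The horizontal flux of $v_0+v_1$ is

$$w_1\partial_1(v_0+v_1)=\lambda R\zeta\,(2+\cos\theta)\big[S'(\sigma/\lambda^2)Y+T\cos\theta+\partial_\sigma T\sin\theta\big].$$

For $x_2>2$ this follows from the definition of $u_1$. For $x_2<2$ both sides vanish. Indeed, when $0<x_2<2$ the weight $w_1$ is supported in $\{|x_1|\le\delta\}$, where $S(\sigma/\lambda^2)=1$.

Regard $\theta$ for the moment as an independent variable. The mean of the right-hand side over $\theta$ is

$$\lambda R\zeta\big(2S'(\sigma/\lambda^2)Y+T/2\big)=C_1\lambda\zeta J .$$

So the flux has the form $\lambda\zeta\,[C_1J+R\,P(\sigma,x_2,\theta)]$, where $P$ is a trigonometric polynomial in $\theta$ of mean zero and degree at most two. Let $G$ be the mean-zero $\theta$-primitive of $(\tanh\sigma+\partial_\sigma+\partial_\theta)P$. Its coefficients are uniformly bounded and uniformly Lipschitz in $x_2$. Substituting $\theta=\sigma+\lambda x_2$ again, we obtain

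$$\partial_1\big(w_1\partial_1(v_0+v_1)\big)=C_1\lambda\zeta J'+\lambda\zeta\,\partial_\theta G=C_1\lambda\zeta J'+\partial_2(\zeta G)+O(1). \tag{14}$$

All terms here are supported in $H=\{|x_1|<1,\ 2<x_2<5\}$.

Define $b_0$ on $H$ by

$$w_2\partial_2v_1+b_0\Phi(\partial_2u)=-\zeta G,$$

and let $b_0=0$ elsewhere. Then $|b_0|\le C$, because $|\partial_2v_1|\le C$ and $2\le\partial_2u\le C$ on $H$. Combining (13) and (14) with the bounds on $J'$, we get

$$\mathcal L(v_0+v_1)-\partial_2\big(b_0\Phi(\partial_2u)\big)\le\kappa\lambda w_0\mathbf 1_{\{x_2<0\}}+C_2\mathbf 1_H .$$

Finally, put $\zeta_1=\prod_{i\ge3}S(x_i)$, with $\zeta_1=1$ if $N=2$, and

$$C_*=C_2/\kappa,\qquad v=\zeta_1(v_0+v_1)-C_*,\qquad b=\zeta_1b_0 .$$

In $(-6,6)^N$ we have $w_i=0$ for $i\ge3$, and $w_0\ge1$ when $(x_1,x_2)\in H$. Therefore (12) holds. The properties (11) are clear for small $t$.

*Step 3: a weighted Poincaré inequality.* Put

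$$\mathcal Q(e)=\int_\Omega\Big(\kappa w_0e^2+\sum_{i=1}^Nw_i|\partial_ie|^2\Big)dx.$$

We claim that, for small $t$ and all nonnegative $e\in W_0^{1,p}(\Omega)$,

$$\int_\Sigma w_0e\,dx\le C\sqrt\mu\,\mathcal Q(e)^{1/2}. \tag{15}$$

Let $\nu(x_2)=(\delta^3Z)^{p-2}$. On $\Sigma$ we have $u=u_2$. The formula for $u_2$ shows that $w_0$ is even in $x_1$ and nonincreasing in $|x_1|$, and that

$$w_0\le C\nu,\qquad\int_{-1}^1w_0\,dx_1\le C\delta\nu\le C\mu,\qquad w_0\le Cw_1\ \text{ for }|x_1|\ge\delta/4 .$$

For $\delta/4<a<\delta/2$, on almost every line in the direction $x_1$, the monotonicity of $w_0$ gives

$$\int_a^1w_0e\,dx_1\le C\delta\nu\,e|_{x_1=a}+\int_a^1w_0|\partial_1e|\,dx_1 .$$

Average over $a$, argue in the same way for $x_1<0$, and use the Cauchy–Schwarz inequality. This yields

$$\int_\Sigma w_0e\,dx\le C\sqrt\mu\,\mathcal Q(e)^{1/2}+C\int_{\Sigma\cap\{|x_1|<\delta/2\}}\nu e\,dx .$$

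Let $\Sigma'=(-\delta/2,\delta/2)\times(-1,1)^{N-1}$. There $\partial_2u\ge c\delta^3Z$ for small $t$, because $Z'\ge Z$ and the second term of $u_2$ carries the small factor $\delta^{1/(p-2)}$. Hence $\nu\le Cw_2$ on $\Sigma'$. Since $\nu$ is increasing on $(-1,1)$,

$$\int_{-1}^0\nu e\,dx_2\le C\int_{-1}^1\nu|\partial_2e|\,dx_2+C\delta^{3(p-2)}\int_{1/2}^1e\,dx_2 .$$

Moreover, $\int_{\Sigma'}\nu\,dx\le C\mu$, and $w_0\ge c$ on $\Sigma'\cap\{x_2>\frac12\}$. Integrating over the other variables, we get

$$\int_{\Sigma\cap\{|x_1|<\delta/2\}}\nu e\,dx\le C\sqrt\mu\Big(1+\big(\delta^{3(p-2)}/\kappa\big)^{1/2}\Big)\mathcal Q(e)^{1/2}.$$

This proves (15) as soon as $\delta^{3(p-2)}\le\kappa$.

*Step 4: the nonlinear equation.* Put

$$\mathcal V=\operatorname{diag}\{1,1+(p-1)tb,1,\dots,1\},\qquad\bar z=u+tv,\qquad\tau=t\delta^{-2}.$$

For small $t$ we have $\mathcal V\in M$, $t\le\tau\le1$, and $\tau^p=t^2\delta^{3p}\le t^2\mu$. Since $v=-C_*<0$ outside $Q$, the function $\varphi=(\bar z-z)_+$ belongs to $W_0^{1,p}(\Omega)$.

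For $2<p\le3$ and all real $a,a'$,

$$|\Phi(a+a')-\Phi(a)-\Phi'(a)a'|\le C|a'|^{p-1}.$$

Expanding $A(\mathcal V,\bar z)$ about $(\mathrm{Id},u)$ and using (3), (11) and (12), we obtain

$$cD_{\bar z}(\varphi)\le\langle A(\mathcal V,\bar z)-f,\varphi\rangle\le(p-1)t\kappa\lambda\int_\Sigma w_0\varphi\,dx+C\tau^{p-1}\int_\Omega\big(|\nabla\varphi|+\kappa\varphi\big)dx .$$

By Young's inequality, the last term is at most half of the left-hand side plus $C'\tau^p$. Since $\|\bar z-u\|_{W^{1,\infty}}\le\tau$ and $\tau^{p-2}a^2\le\tau^p+|a|^p$, we also have

$$\mathcal Q(\varphi)\le CD_{\bar z}(\varphi)+C'\tau^p .$$

For $e=\varphi/t$, these inequalities and (15) give $\mathcal Q(e)\le C\kappa\lambda\sqrt\mu\,\mathcal Q(e)^{1/2}+C'\mu$. Hence

$$\mathcal Q(e)\le C\kappa^2\lambda^2\mu+C'\mu .$$

On $B$ we have $w_0\ge c\mu$, so $\int_Be^2\,dx\le C\kappa\lambda^2+C'$. If $\kappa_0$ is small enough, the average of $e$ over $B$ is therefore at most $\lambda/2$ for all small $t$. Finally, $z-u\ge t(v-e)$, and (11) gives

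$$\int_B(z-u)\,dx\ge t|B|\Big(\frac\lambda2-C_*\Big)\ge ct\lambda.\qquad\square$$

## 6. Sharp moduli of continuity

We write $\asymp$ for two-sided bounds that hold for all small $t$, with constants independent of $t$.

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be nonempty, bounded and open, and let $0<\alpha<1<\beta$.*

(a) *Let $p>3$ and $\frac{p-2}{p-3}<s\le\infty$. Let $1\le r\le p-1$ if $s<\infty$, and $1\le r<\infty$ if $s=\infty$. Then*

$$\omega(t;U_{sol},L^s,r)\asymp\omega(t;M,L^s,r)\asymp t^{2/(p-1)}.$$

(b) *Let $2<p\le3$ and $1\le r<\infty$. Then*

$$\omega(t;M,L^\infty,r)\asymp t\sqrt{\log(1/t)}.$$

(c) *Let $p>2$ and $1\le r\le p$. Then*

$$\omega(t;U_{sol},W^{-1,q},r)\asymp\omega(t;M,W^{-1,q},r)\asymp t^{2/p}.$$

*Proof.* The upper bounds are Propositions 4.2 and 3.2.

For the lower bounds it suffices to take $r=1$, and $s=\infty$ in (a). Fix a small cube in $\Omega$ and use the constructions of Section 5 with $u_{\rm ext}=0$. Undoing the dilation changes all norms by at most fixed factors.

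By (5), we may multiply both states of Proposition 5.1 by $ct^{2/(p-1)}$. The source then lies in the unit ball of $L^\infty$, and the $L^1$ distance between the states is at least a constant times $t^{2/(p-1)}$. Multiplying instead by $ct^{2/p}$ puts the source in the unit ball of $W^{-1,q}$ and gives a distance of order at least $t^{2/p}$. In Proposition 5.2 a fixed small factor suffices.

In each case, replacing $t$ by $t/C$ ensures that $\|\mathcal V-\mathrm{Id}\|_\infty\le t$. □

The extremal sources in this proof depend on $t$. For bounded sources, the rates cannot be improved even when the source and one of the controls are kept fixed. Put $\omega_p(t)=t^{2/(p-1)}$ for $p>3$, and $\omega_p(t)=t\sqrt{\log(1/t)}$ for $2<p\le3$.

**Corollary 6.2.** *Let $p>2$, and let $\eta$ be a positive function with $\eta(t)/\omega_p(t)\to0$ as $t\to0$. There are $f,y_d\in L^\infty(\Omega)$, numbers $t_k\to0$, and controls $\mathcal V_k\in M$ with $\|\mathcal V_k-\mathrm{Id}\|_\infty\le t_k$, such that*

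$$\frac{\|y(\mathcal V_k,f)-y(\mathrm{Id},f)\|_1}{\eta(t_k)}\to\infty,\qquad\frac{I(\mathcal V_k)-I(\mathrm{Id})}{\eta(t_k)}\to\infty .$$

*If $p>3$, the controls can be chosen smooth and in $U_{sol}$.*

*Proof.* Choose a sequence of small closed cubes in $\Omega$ whose projections on the $x_1$-axis are pairwise disjoint. In the $k$-th cube, the construction used for Theorem 6.1 (a) or (b) gives a lower bound $c_k\omega_p(t)$ for all small $t$. Choose such a $t_k<1/k$ with $c_k\omega_p(t_k)\ge k\eta(t_k)$. Let $u_k$ and $\mathcal V_k$ be the corresponding compactly supported state and perturbed control, and let $f_k=A(\mathrm{Id},u_k)$. Then $|f_k|\le1$, and $|u_k|\le1$ by (7).

The supports are disjoint, and

$$\sum_k\int_\Omega\big(|\nabla u_k|_p^p+|u_k|^p\big)dx=\sum_k\int_\Omega f_ku_k\,dx\le|\Omega| .$$

Hence $u=\sum_ku_k$ equals $y(\mathrm{Id},f)$ for the bounded source $f=\sum_kf_k$. Put $z_k=y(\mathcal V_k,f)$. The function $u-u_k$ is an admissible background for the $k$-th construction, so $\|z_k-u\|_1\ge k\eta(t_k)$.

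By the uniform boundedness principle, there is $g\in L^\infty(\Omega)$ such that

$$\eta(t_k)^{-1}\int_\Omega g(z_k-u)\,dx\to+\infty$$

along a subsequence, to which we pass. Take $y_d=u-\Phi^{-1}(g)$. By convexity,

$$I(\mathcal V_k)-I(\mathrm{Id})\ge p\int_\Omega g(z_k-u)\,dx,$$

which proves the second assertion. □

**Remark 6.3.** Take $\eta(t)=t$. Then, for every $p>2$, neither the state nor the reduced cost has a Lipschitz bound at $\mathrm{Id}$, and neither is Fréchet differentiable there.

These examples lie in an admissible set in the sense of [7] also when $2<p\le3$. Indeed, the divergences of the columns of $\mathcal V_k$ tend to zero in $W^{-1,q}(\Omega)$, so their closed convex hulls are compact and can serve as the sets $Q_i$.

There is no conflict with the conditional optimality conditions of [7]. Our reference states vanish on open sets, which hypothesis (H1) of that paper excludes, and we do not claim that $\mathrm{Id}$ is optimal.

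**Remark 6.4.** Section 4 uses only the homogeneity of the flux and the lower bound in (3), which also holds for vectors. Hence Proposition 4.2 remains valid for $-\operatorname{div}(a|\nabla y|^{p-2}\nabla y)+|y|^{p-2}y=f$ with $\alpha\le a\le\beta$. The constructions of Section 5 rely on the form of the operator in (1), so we make no claim of sharpness for the isotropic equation.

**Remark 6.5.** For $2<p\le3$, Theorem 6.1 (b) bounds $\omega(t;U_{sol},L^\infty,r)$ from above, but its exact order remains open. We have also not determined the modulus for sources in $L^s$, $s<\infty$, outside the range in part (a).
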